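# Constant Fan-In Suffices: Random Pruning Spectrally Sparsifies the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing comparisons between the neural tangent kernel (NTK) of a randomly pruned network and that of a dense network are entrywise. To say anything about training, they need the number $k$ of surviving weights per neuron to grow polynomially with the sample size. We prove that $k$ need not grow at all. For ReLU networks of any fixed depth with Gaussian biases, we show that the infinite-width pruned kernel lies between $1-C/k$ and $1+C/k$ times the dense kernel in the semidefinite order. This holds simultaneously for all datasets of unit vectors, of every size and in every dimension, and the rate $1/k$ cannot be improved. Consequently the two training trajectories agree to $O(1/k)$ at all times, and pruning increases the worst-case test error by a factor of at most $1+O(1/k^2)$. We also give finite-width versions, in which only the width depends on the data. The proof controls all Taylor coefficients of the pruned kernel at once, by an induction over *radially smooth test functions* at complex input correlations.

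## 1 INTRODUCTION

How many connections does a neuron need? The lottery ticket hypothesis (Frankle and Carbin, 2019) suggests that few are enough when they are well chosen. Experiments on wide networks suggest that even a random choice does well (Golubeva et al., 2021; Liu et al., 2022).

Yang and Wang (2023) gave an explanation through the neural tangent kernel (Jacot et al., 2018). They keep each weight of a network of width $n$ and depth $L$ with probability $\alpha$. They prove that each entry of its NTK is within $(L+1)\epsilon$ of the dense limit, under a condition that requires the *fan-in* $k=\alpha n$ to be $\tilde\Omega(L^6/\epsilon^4)$. Their stated aim is to infer that the pruned network trains quickly and generalizes well.

That inference is expensive. Training on $N$ points depends on the smallest eigenvalue $\lambda_0$ of the kernel matrix, and an entrywise bound controls this eigenvalue only when $\epsilon\lesssim\lambda_0/N$. The required fan-in becomes $(N/\lambda_0)^4$. Better concentration cannot remove the dependence on $N$, because at fixed $k$ the infinite-width kernel differs from the dense one. This leaves the following question.

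> *Must a randomly pruned network become denser as its dataset grows, if it is to learn what the dense network learns?*

We show that in the kernel regime it need not. The contributions are as follows.

- **Asymptotic limit.** Pruning to fan-in $k$ changes the limiting NTK by a *relative* error $O(1/k)$ in the semidefinite order (Theorem 3.1). The constant is independent of the sample size, the dimension and the separation of the data. The rate is sharp (Proposition 3.2). The resulting guarantees for training and prediction are uniform over the data in the same way (Corollary 3.3).
- **Non-asymptotic bound.** At constant fan-in, width $\tilde O(N/\lambda_0)$ gives the same approximation at initialization (Theorem 3.4). At polynomial width, the guarantees hold for gradient descent on the network itself (Theorem 3.5).

### 1.1 Related Work

**Kernels of Sparse Networks.** The closest work is Yang and Wang (2023), which extends the entrywise bound of Arora et al. (2019). Golubeva et al. (2021) compute the entrywise error of the Gaussian process kernel of a sparse two-layer network. Pham et al. (2025, 2026) study graphon limits of masks, a setting in which the fan-in diverges. Gu et al. (2022) match the NTK spectra of compressed and dense networks asymptotically, for high-dimensional Gaussian mixture data. We know of no earlier comparison at bounded fan-in that is uniform over datasets.

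**Spectral Approximation.** Relative approximation in the semidefinite order comes from graph sparsification (Spielman and Teng, 2011). Avron et al. (2017) use it for kernel regression, and Zandieh et al. (2021) obtain it for specially designed random features of the two-layer NTK. Those results control sampling error. Our main task is to control a bias that remains at infinite width.

**Neural Tangent Kernels.** Chen and Xu (2021) and Bietti and Bach (2021) identify the reproducing kernel Hilbert space (RKHS) of the dense NTK. We take from Chen and Xu the idea of comparing Taylor coefficients by complex analysis. Their argument uses the closed-form recursion for the dense kernel, which is not available after pruning.

## 2 PRELIMINARIES

**Notations.** Let $\sigma(v)=\max(v,0)$, $\dot\sigma(v)=\mathbb I(v>0)$ and $\langle v\rangle=1+|v|$. The $\ell$-th Taylor coefficient of $F$ is $[t^\ell]F$. A function $K$ on $[-1,1]$ defines the kernel $K(\mathbf x^\top\mathbf x')$ on unit vectors. For two such kernels, $K\preceq K'$ means that their Gram matrices are so ordered on every finite set of unit vectors in every dimension.

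### 2.1 Problem Formulation

Fix a depth $L\ge2$ and a bias scale $\beta\in(0,1)$. Put $\gamma=\sqrt{1-\beta^2}$ and $\tau=\gamma\sqrt{2/k}$, where $k\ge1$. For a unit vector $\mathbf x$, the network of width $n$ is

$$
\mathbf f^{(1)}=\gamma\mathbf W^{(1)}\mathbf x+\beta\mathbf b^{(1)},\qquad
\mathbf f^{(h+1)}=\tau\,(\mathbf W^{(h+1)}\odot\mathbf m^{(h+1)})\,\sigma(\mathbf f^{(h)})+\beta\mathbf b^{(h+1)},
$$

with output $f_{\boldsymbol\theta}(\mathbf x)=\sqrt{2/n}\;\mathbf a^\top\sigma(\mathbf f^{(L)})$. All parameters $\boldsymbol\theta=(\mathbf W,\mathbf b,\mathbf a)$ are independent standard Gaussians. The mask entries are independent Bernoulli$(k/n)$ variables. The NTK is

$$\tilde\Theta(\mathbf x,\mathbf x')=\nabla_{\boldsymbol\theta}f(\mathbf x)^\top\nabla_{\boldsymbol\theta}f(\mathbf x').$$

The pruning and rescaling are those of Yang and Wang (2023), with two differences in the model. We include Gaussian biases, as Jacot et al. (2018) do, and we keep all $n$ output weights.

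As $n\to\infty$, the neurons feeding a given neuron form a Poisson tree. For inputs with $\mathbf x^\top\mathbf x'=t$, let $(Y_h,Y_h',T_h)$ denote the two pre-activations of a neuron in layer $h$ and the inner product of their gradients. In the first layer,

$$(Y_1,Y_1')=\gamma(z,z')+\beta(b,b),\qquad T_1=\beta^2+\gamma^2t,$$

where $z,z'$ are standard Gaussians with correlation $t$. In the next layers,

$$
\begin{aligned}
(Y_{h+1},Y'_{h+1})&=\beta(b,b)+\tau\sum_j w_j\big(\sigma(Y_{h,j}),\sigma(Y'_{h,j})\big),\\
T_{h+1}&=\beta^2+\tau^2\sum_j\big[\sigma(Y_{h,j})\sigma(Y'_{h,j})+w_j^2\,\dot\sigma(Y_{h,j})\dot\sigma(Y'_{h,j})\,T_{h,j}\big].
\end{aligned}\tag{1}
$$

The sums run over a Poisson$(k)$ number of independent copies of the layer-$h$ triple, and $b,w_j$ are fresh standard Gaussians. For $k=\infty$, replace the first sum by a centered Gaussian vector with the same covariance and the second sum by its mean. Writing $\mathbb E_k$ for expectation at fan-in $k$, define

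$$\Theta_k(t)=2\,\mathbb E_k\big[\sigma(Y_L)\sigma(Y_L')+\dot\sigma(Y_L)\dot\sigma(Y_L')\,T_L\big].$$

Thus $\Theta_\infty$ is the usual dense NTK. Section B.2 shows that $\Theta_k$ is the limit of $\tilde\Theta$.

## 3 MAIN RESULTS

**Asymptotic Limit.** The central result compares every Taylor coefficient of the two kernels.

**Theorem 3.1 (Random pruning is a spectral sparsifier).** *There are constants $c_*,C_*>0$, depending only on $L$ and $\beta$, such that for all $k\ge1$ and $\ell\ge0$,*

$$\big|[t^\ell]\Theta_k-[t^\ell]\Theta_\infty\big|\le\frac{C_*}{k}\,[t^\ell]\Theta_\infty,\qquad [t^\ell]\Theta_k\ge c_*\,[t^\ell]\Theta_\infty .$$

*Consequently,*

$$\max\Big(c_*,\,1-\frac{C_*}k\Big)\,\Theta_\infty\ \preceq\ \Theta_k\ \preceq\ \Big(1+\frac{C_*}k\Big)\,\Theta_\infty .$$

Every eigenvalue on every dataset is therefore preserved up to a factor $1\pm C_*/k$, however small that eigenvalue is. The RKHS is unchanged as a set even at $k=1$.

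**Proposition 3.2 (The rate is sharp).** *Let $L=2$. There is $c>0$ such that, for all large $k$, the inequalities $(1-\epsilon)\Theta_\infty\preceq\Theta_k\preceq(1+\epsilon)\Theta_\infty$ fail on some two-point dataset whenever $\epsilon<c/k$.*

**Training and Generalization.** Take training inputs $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, a test input $\mathbf x$ and a ridge parameter $\lambda\ge0$. On these $N+1$ points let

$$\mathbf M=\boldsymbol\Theta_\infty+\lambda\,\mathrm{diag}(1,\dots,1,0),$$

and assume $\mathbf M\succ0$. Let $\mathbf A$ be its training block and fix a step size $0<\eta\le1/(3\|\mathbf A\|)$. Gradient descent with a kernel $K$ and labels $\mathbf y$ has residuals $\mathbf r_s^K$ and final prediction $\mathbf u_K^\top\mathbf y$, where

$$\mathbf r^K_s=\big(\mathbf I-\eta(K(\mathbf X,\mathbf X)+\lambda\mathbf I)\big)^s\mathbf y,\qquad \mathbf u_K=(K(\mathbf X,\mathbf X)+\lambda\mathbf I)^{-1}K(\mathbf X,\mathbf x).$$

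Suppose the labels are values of $f^*$ plus independent centered noise of variance $\lambda$. The worst-case test error of a weight vector $\mathbf u$ is

$$\mathcal R(\mathbf u)=\sup_{f^*}\mathbb E\,(\mathbf u^\top\mathbf y-f^*(\mathbf x))^2,$$

where $f^*$ ranges over the unit ball of the RKHS of $\Theta_\infty$. The dense predictor $\mathbf u_{\Theta_\infty}$ minimizes $\mathcal R$.

**Corollary 3.3.** *If $\epsilon=C_*/k\le1/2$, then for all $\mathbf X,\mathbf x,\mathbf y,\lambda$ as above,*

$$\sup_{s\ge0}\|\mathbf r_s^{\Theta_k}-\mathbf r_s^{\Theta_\infty}\|\le4\epsilon\|\mathbf y\|,\qquad \mathcal R(\mathbf u_{\Theta_k})\le\frac{\mathcal R(\mathbf u_{\Theta_\infty})}{1-\epsilon^2}.$$

The second bound is multiplicative. It stays informative as the dense test error tends to zero.

**Non-Asymptotic Bound.** In the next two theorems, $k$ is fixed, $n\ge3$, $\zeta\in(0,1)$ and $\epsilon=C_*/k+\zeta$. The constant $C$ depends only on $L,\beta,k$.

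**Theorem 3.4 (Finite width).** *On $N$ unit vectors, let $\mathbf M\succeq\boldsymbol\Theta_\infty$ be positive definite and put $\lambda_0=\min(1,\lambda_{\min}(\mathbf M))$. If*

$$n\ge CN\lambda_0^{-1}\zeta^{-2}\log^Cn,$$

*then with probability at least $1-1/n$ we have $-\epsilon\mathbf M\preceq\tilde{\boldsymbol\Theta}-\boldsymbol\Theta_\infty\preceq\epsilon\mathbf M$.*

To train the network, we center it as $F=f_{\boldsymbol\theta}-f_{\boldsymbol\theta_0}$ and impose the ridge through auxiliary variables, following Hu et al. (2020). That is, we run gradient descent on $\frac12\|\mathbf r\|^2$ over $(\boldsymbol\theta,\mathbf z)$, where $\mathbf r=\mathbf y-F(\mathbf X)-\sqrt\lambda\,\mathbf z$ and $\mathbf z_0=0$. For $\lambda=0$ this is ordinary gradient descent.

**Theorem 3.5 (Training the pruned network).** *Take $\mathbf M$ and $\eta$ as in Corollary 3.3 and put $\lambda_0=\min(1,\lambda_{\min}(\mathbf M))$. Suppose $\epsilon\le1/2$ and $n\ge CN^6\lambda_0^{-6}\zeta^{-2}\log^Cn$. With probability at least $1-2/n$, for all $\mathbf y\in[-1,1]^N$ and all steps $s$,*

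$$\|\mathbf r_s\|\le(1-\eta\lambda_0/4)^s\|\mathbf y\|,\qquad\|\mathbf r_s-\mathbf r_s^{\Theta_\infty}\|\le4\epsilon\|\mathbf y\|+\zeta .$$

*Moreover, $F(\mathbf x)$ converges to a value within $\zeta$ of $\mathbf u_{\tilde\Theta}^\top\mathbf y$, and $\mathcal R(\mathbf u_{\tilde\Theta})\le\mathcal R(\mathbf u_{\Theta_\infty})/(1-\epsilon^2)$.*

## 4 THE ASYMPTOTIC LIMIT

This section outlines the proof of Theorem 3.1. The details are in Appendix A.

The dense coefficients have order $\ell^{-3/2}$. By Cauchy's formula it is enough to prove

$$|\Theta_k''(t)-\Theta_\infty''(t)|\le\frac Ck\,|1-t|^{-3/2}\qquad\text{for all complex }|t|<1.\tag{2}$$

At complex $t$, an expectation in (1) is only an analytic continuation, so a small integrand need not have a small expectation. We find a class of integrands for which it does: those that are smooth along rays through the origin. Because ReLU is homogeneous, composing with $\sigma$ or multiplying by $\dot\sigma$ does not damage this smoothness.

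To pass from one layer to the next, we take a Fourier transform in $Y'-Y$ and measure frequency in units of $|1-t|^{-1/2}$. There are three ranges.

1. Up to frequency $k^{3/10}$, the characteristic function may have modulus close to one. It oscillates like its dense counterpart, however, and we integrate by parts.
2. From $k^{3/10}$ up to any fixed power of $k$, the randomness of the sparse sum makes the characteristic function smaller than $e^{-ck^{1/5}}$.
3. At still higher frequencies, the decay of the test function's transform absorbs all powers of $k$.

## 5 THE NON-ASYMPTOTIC BOUND

At constant fan-in, each neuron interacts with only polylogarithmically many others. We reveal the layers from the output downward. At each stage the fluctuation of the NTK splits into a few sums of independent matrices, and the matrix Bernstein inequality gives Theorem 3.4.

The same locality limits the effect of a gate that flips during training. The lazy-training argument of Du et al. (2019) then gives Theorem 3.5. Appendix B contains both proofs and that of Corollary 3.3.

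## 6 DISCUSSION AND FUTURE WORK

In the kernel regime, the width a network needs depends on its data, while the fan-in needed to match the dense network does not.

Several limitations remain. The proof uses $\beta>0$ and unit-norm inputs, so it does not cover the bias-free model. It gives no useful bound on the growth of $C_*$ with depth. The input and output layers are dense. The width in Theorem 3.5 has not been optimized, and no claim is made about feature learning.

# Supplementary Materials

## A ASYMPTOTIC ANALYSIS (Proofs of Theorem 3.1 and Proposition 3.2)

We use Mehler's formula repeatedly. If $\mathbf z,\mathbf z'$ are standard Gaussian vectors with cross-covariance $t\mathbf I$, and $\Pi_\ell$ projects onto Hermite degree $\ell$, then for square-integrable $F,G$,

$$\mathbb E\,F(\mathbf z)\overline{G(\mathbf z')}=\sum_\ell t^\ell\langle\Pi_\ell F,\Pi_\ell G\rangle .$$

Condition on everything in the tree except the leaf variables $z,z'$. The formula shows that each parameter contributes to $\Theta_k$ a power series with nonnegative coefficients, convergent on $[-1,1]$.

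### A.1 The Inductive Statement

Throughout, $t$ ranges over the open unit disc, and

$$\delta=|1-t|^{1/2},\qquad\mathfrak D=(1-t)\,\partial_t .$$

Constants may depend on $L$, $\beta$, orders of derivatives and named exponents. They never depend on $k$, $t$, the Fourier variables, or the member of a family. We use three pieces of notation.

- $F=\mathcal O(B)$ means that $F$ extends holomorphically from $(-1,1)$ to the disc, and $|\mathfrak D^rF|\le C_rB$ for every $r\ge0$.
- $F_k=\mathcal O^*(B)$ means that $F_\infty=\mathcal O(B)$ and $F_k-F_\infty=\mathcal O(B/k)$ for all $k\ge1$.
- "const" denotes a term that is $\mathcal O^*(1)$ and independent of $t$.

**Definition A.1 (Radially smooth test functions).** Let $\mathcal EH(v,v')=\partial_xH(xv,xv')|_{x=1}$. Consider a family of Borel functions $H$ that are smooth along rays and vanish on the diagonal. For $\mu>0$, the family is *bounded in $\mathcal T_\mu$* if there is an integer $p\ge0$ such that, for every $j\ge0$,

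$$|\mathcal E^jH(v,v')|\le C_j\langle v\rangle^p\langle v'\rangle^p,\qquad\int|\mathcal E^jH(v,v+D)|\,\langle v\rangle^{-p}\,dv\le C_j|D|^\mu\langle D\rangle^p .$$

**Proposition A.2.** *For every layer $h$ and $P\in\{1,T_h\}$:*

*(a) $\mathbb E_k[P\,H(Y_h,Y_h')]=\mathcal O^*(\delta^\mu)$ for every $\mu>0$ and every family bounded in $\mathcal T_\mu$.*

*(b) $\mathbb E_k[P\,H(Y_h)]=\mathrm{const}+\mathcal O^*(\delta)$ for every family of Borel functions with $|H(v)|\le C\langle v\rangle^p$.*

The proof is by induction on $h$. In Sections A.2 and A.3 we assume the proposition at layer $h$, and abbreviate

$$S=\sigma(Y_h),\qquad V=\sigma(Y_h')-\sigma(Y_h),\qquad I=\dot\sigma(Y_h)\dot\sigma(Y_h'),\qquad T=T_h .$$

### A.2 The Characteristic Function of One Layer

Call a smooth function $G$ *admissible* if $|G^{(j)}(x)|\le C_j\langle x\rangle^{-j}$ for all $j\ge0$. Derivatives of admissible functions are admissible.

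**Lemma A.3.** *Let $G$ be admissible, $Q\in\{1,IT\}$ and $\nu\in(0,1]$. For integers $a,b\ge0$, uniformly in real $u,u'$,*

$$\mathbb E_k[Q\,S^aV^b\,G(uS+u'V)]=\begin{cases}\mathcal O^*(\delta^b),&b\ge1,\\ \mathrm{const}+\mathcal O^*(\delta)+\mathcal O^*(|\delta u'|^\nu),&b=0.\end{cases}$$

*Proof.* Regard $S,V,I$ as functions of $(v,v')$. They are homogeneous of degrees $1,1,0$. Hence $\mathcal E^j$ simply replaces $G$ by $(a+b+x\partial_x)^jG$, which is bounded and Lipschitz. Also $|V|\le|v'-v|$. For $b\ge1$ the test functions are therefore bounded in $\mathcal T_b$.

For $b=0$, first replace $G(uS+u'V)$ by $G(uS)$. The error and its $\mathcal E$-derivatives are at most $CS^a|u'V|^\nu$. So the error is $|u'|^\nu$ times a family bounded in $\mathcal T_\nu$.

Next write $I=\dot\sigma(v)-\mathbb I(v>0\ge v')$. The second indicator is supported on $|v|\le|v'-v|$, so it gives a family bounded in $\mathcal T_1$. What remains depends only on $v$, and Proposition A.2(b) applies. ∎

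At layer $h+1$, let $U=Y_{h+1}-\beta b$ and $D=Y'_{h+1}-Y_{h+1}$. The neuron's bias $b$ is independent of $(U,D,T_{h+1})$. Put $g(x)=e^{-x^2/2}$ and $Z=\xi S+sV$. Averaging (1) over the weights and the Poisson count gives

$$\mathbb E_k\,e^{i(\xi U+sD)}=e^{\Psi_k},\qquad\mathbb E_k\,T_{h+1}e^{i(\xi U+sD)}=J_k\,e^{\Psi_k},$$

where, for $k<\infty$,

$$\Psi_k=k\,\mathbb E_k[g(\tau Z)-1],\qquad J_k=\beta^2+2\gamma^2\,\mathbb E_k\big[S(S+V)g(\tau Z)-ITg''(\tau Z)\big].\tag{3}$$

For $k=\infty$, all pre-activations have unit variance. Let $\Sigma_h(t)$ be their correlation in layer $h$. Then

$$\Psi_\infty=-\gamma^2\mathbb E_\infty Z^2=-\tfrac12\gamma^2\xi^2-\rho\,(s^2-\xi s),\qquad\rho=1-\Sigma_{h+1}=\gamma^2\mathbb E_\infty V^2=\mathcal O(\delta^2),\tag{4}$$

and $J_\infty$ is given by (3) with $\tau=0$.

By Lemma A.3 these functions continue to the disc. Their continuations, and those of their $(\xi,s)$-derivatives, are locally bounded. By Vitali's theorem, continuation therefore commutes with differentiation in $(\xi,s)$.

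Say that $A(\xi,s;t)$ has *order $m$* if for all $r,a,b\ge0$ there is $C$ such that

$$|\mathfrak D^r\partial_\xi^a\partial_s^bA|\le C\,\delta^b\langle\xi\rangle^C\langle\delta s\rangle^m .$$

Orders add under multiplication.

**Lemma A.4.**

1. *$\Psi_k$ has order $2$ and satisfies the bounds of order $1$ whenever $a+b\ge1$. The function $J_k$ has order $1$.*
2. *$k(\Psi_k-\Psi_\infty)$ and $k(J_k-J_\infty)$ have order $4$.*
3. *For $k<\infty$, both $\Psi_k/k$ and $J_k$ have order $\nu$, for every $\nu>0$.*
4. *$\Psi_k(\xi,0)$ is independent of $t$. For each $a$ there is $C$ such that $\langle\xi\rangle^{-C}\partial_\xi^aJ_k(\xi,0)=\mathrm{const}+\mathcal O^*(\delta)$.*

*Proof.* Define admissible functions $G_1,G_2,G_3$ by

$$g(x)=1+x^2G_1(x)=1-\tfrac12x^2+x^4G_2(x),\qquad-g''(x)=1+x^2G_3(x).$$

Since $k\tau^2=2\gamma^2$,

$$
\begin{gathered}
\Psi_k=2\gamma^2\mathbb E_k[Z^2G_1(\tau Z)],\qquad(\partial_\xi,\partial_s)\Psi_k=-2\gamma^2\mathbb E_k[(S,V)\,Z\,g(\tau Z)],\\
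\Psi_k-\Psi_\infty=-\gamma^2(\mathbb E_k-\mathbb E_\infty)[Z^2]+\tfrac{4\gamma^4}k\,\mathbb E_k[Z^4G_2(\tau Z)],\\
J_k-J_\infty=2\gamma^2(\mathbb E_k-\mathbb E_\infty)[S(S+V)+IT]+\tfrac{4\gamma^4}k\,\mathbb E_k\big[Z^2\big(S(S+V)G_1(\tau Z)+IT\,G_3(\tau Z)\big)\big].
\end{gathered}
$$

Expand the powers of $Z$ and apply Lemma A.3 with $(u,u')=(\tau\xi,\tau s)$, noting that $\tau\le\sqrt2$. Each factor $s$ and each $s$-derivative comes with a factor $V$, which contributes $\delta$. A term without $V$ has no factor $s$ and costs at most $\langle\delta s\rangle^\nu$.

Together with (4), this proves part 2 and the claims on $\Psi_k$ in part 1. The same reasoning applied to (3) gives part 3 and the order of $J_k$. For part 4, use the formula for $J_k-J_\infty$ with $u'=0$, and note that the law of $U$ does not depend on $t$. ∎

### A.3 Bounding the Modulus

Each $\Sigma_h$ equals $\beta^2$ plus $\gamma^2$ times a probability generating function with positive linear coefficient. This follows by induction from Mehler's formula. It has two consequences.

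First, $w=\Sigma_h(t)$ satisfies

$$1-|w|^2\ge(\beta^2/\gamma^2)\,|1-w|^2.\tag{5}$$

Indeed, if $w=\beta^2+\gamma^2x$, then $1-|w|^2=\gamma^2(1-|x|^2)+\beta^2\gamma^2|1-x|^2$.

Second, $(1-\Sigma_h)/(1-t)$ has nonnegative coefficients, and their sum is finite by (4). This function is therefore continuous on the closed disc. It has no zero there, because $\Sigma_h(t)=1$ forces $t=1$. Hence

$$c\,\delta^2\le|1-\Sigma_h(t)|\le C\delta^2,\tag{6}$$

and the same holds for $\Sigma_{h+1}$.

**Lemma A.5.** *Let $Y,Y'$ be standard Gaussians with correlation $w$, and continue $\psi(u,u';w)=\mathbb E\,g(u\sigma(Y')-u'\sigma(Y))$ to $|w|<1$. If $w$ satisfies (5), then*

$$1-\operatorname{Re}\psi(u,u';w)\ge c\min(1,u^4|1-w|^2)-(u-u')^2 .$$

*Proof.* Let $e_u=e^{iu\,a\,\sigma(Y)}$, with $a$ an independent standard Gaussian. Then $\psi=\sum_\ell w^\ell\langle\Pi_\ell e_u,\Pi_\ell e_{u'}\rangle$, and these coefficients are real. The form

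$$q(e,e')=\sum_\ell(1-\operatorname{Re}w^\ell)\operatorname{Re}\langle\Pi_\ell e,\Pi_\ell e'\rangle$$

satisfies $0\le q(e,e)\le2\|e\|^2$. By Cauchy–Schwarz,

$$1-\operatorname{Re}\psi\ge q(e_u,e_{u'})\ge\tfrac12q(e_u,e_u)-\|e_u-e_{u'}\|^2 .$$

Since $\|e_u-e_{u'}\|\le|u-u'|$, it remains to treat $u'=u\ge0$. In that case $\psi=\sum_\ell\pi_u(\ell)w^\ell$ for a probability distribution $\pi_u$.

Setting $w=0$ shows that $1-\pi_u(0)\ge c\min(1,u^2)$. By (5),

$$1-\operatorname{Re}\psi\ge(1-\pi_u(0))(1-|w|)\ge c\min(1,u^2)\,|1-w|^2 .$$

This suffices if $u\le u_0$ or $|1-w|\ge c_0$, for any fixed $u_0$ and $c_0$.

For the remaining case, put $x=u^2(1-w)$. Gaussian integration over the four quadrants gives

$$
\psi=\frac{\pi-\arccos w}{2\pi}+\frac{\arccos\big(w/\sqrt{1+u^2(1-w^2)}\big)}{\pi\sqrt{1+u^2}}+\frac1{\sqrt{1+2x}}\Big(\frac12-\frac1\pi\arctan\sqrt{\frac{1-w}{(1+w)(1+2x)}}\Big).
$$

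Both $x$ and $1-w^2$ have positive real part. So the formula continues to the part of the disc near $1$, where

$$\psi=\tfrac12+\tfrac12(1+2x)^{-1/2}+O\big(|1-w|^{1/2}+1/u\big).\tag{7}$$

If $|x|\ge100$, this gives $\operatorname{Re}\psi\le3/4$, provided $u_0$ is large and $c_0$ is small.

Suppose instead that $|x|\le100$. Taking Laplace transforms in (7) shows that $\ell/u^2$ under $\pi_u$ converges in law, as $u\to\infty$, to an equal mixture of $0$ and $\chi_1^2$. For large $u_0$, the interval $[u^2/400,u^2/200]$ therefore has $\pi_u$-mass at least $c$. On this interval $|x|/800\le|\ell\log w|\le1$, so

$$1-\operatorname{Re}w^\ell\ge\tfrac12|1-w^\ell|^2\ge c|x|^2 .$$

Summing against $\pi_u$ finishes the proof. ∎

**Lemma A.6.** *We have $\operatorname{Re}\Psi_k\le0$ for $1\le k\le\infty$. For each $B\ge1$ and all sufficiently large finite $k$,*

$$\operatorname{Re}\Psi_k\le-c\,k^{1/5}\qquad\text{whenever }|\xi|\le k^{1/20}\text{ and }\tfrac12k^{3/10}\le|\delta s|\le k^B .$$

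*Proof.* Write $Z=s\sigma(Y_h')-(s-\xi)\sigma(Y_h)$. Then $\mathbb E_kg(\tau Z)$ is an average of correlations between two unimodular functions of the leaf variables. By Mehler's formula, its modulus is at most one on the disc. For $k=\infty$, use (4) and $0<\operatorname{Re}\rho<2\gamma^2$.

In the stated range, Lemma A.3 with $\nu=1/(10B)$ gives

$$\Psi_k=k\,\big(\mathbb E_\infty g(\tau Z)-1\big)+O(k^{1/10}).$$

By Lemma A.5 and (6), the first term has real part at most $-ck\min(1,|\delta s|^4/k^2)+2\xi^2$. This is at most $-c'k^{1/5}+2k^{1/10}$. ∎

### A.4 Proof of Proposition A.2

We prove the proposition at layer $h+1$. The same argument covers layer $1$. There nothing depends on $k$, so only the bounds for $k=\infty$ are needed. They follow from the quadratic form in (4), with $\rho=\gamma^2(1-t)$ and $J_\infty=1-\rho$.

Let $W_k=1$ if $P=1$, and $W_k=J_k$ otherwise. We begin with part (a).

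**Step 1: Averaging over the bias.** Let $\varphi_\beta$ be the $\mathcal N(0,\beta^2)$ density, and put

$$K(u,D)=\int H(v,v+D)\,\varphi_\beta(v-u)\,dv .$$

The quantity to be estimated is $\mathbb E_k[P\,K(U,D)]$. For $x>0$,

$$K(u,xD)=\int H(xv,xv+xD)\;x\,\varphi_\beta(xv-u)\,dv .$$

Apply $\partial_u^a(x\partial_x)^j$ at $x=1$. Derivatives of $H$ appear only through $\mathcal E$. The remaining factor is at most $C\langle v\rangle^j\langle v-u\rangle^{-p-j}\le C\langle v\rangle^{-p}\langle u\rangle^{p+j}$. Therefore

$$|\partial_u^a(D\partial_D)^jK|\le C\,|D|^\mu\langle D\rangle^p\langle u\rangle^{p+j}.\tag{8}$$

**Step 2: Fourier decomposition.** Fix the number $r$ of $\mathfrak D$-derivatives. Put $m_0=p+2r+7$, choose an integer $j\ge m_0+\mu+p+4$, and put $q=p+j+2$.

Let $\chi\ge0$ be smooth and supported on $\frac12\le|y|\le2$, with $\sum_{\Delta\in2^{\mathbb Z}}\chi(D/\Delta)=1$ for $D\neq0$. Consider

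$$(u,y)\mapsto\frac{K(u,\Delta y)\,\chi(y)}{\Delta^\mu\langle\Delta\rangle^p(1+iu)^q}.$$

By (8), its derivatives are $O(\langle u\rangle^{-2})$ as long as at most $j$ of them are in $y$. So it equals $\iint\kappa_\Delta(\xi,\omega)e^{i(\xi u+\omega y)}\,d\xi\,d\omega$, where

$$|\partial_\omega^b\kappa_\Delta|\le C\langle\xi\rangle^{-a}\langle\omega\rangle^{-j}\qquad\text{for all }a,b\ge0.\tag{9}$$

The support avoids $y=0$, so we may also divide by powers of $y$. Hence $\kappa_\Delta$ has $\omega$-antiderivatives of every order that satisfy (9).

For real $t$, dominated convergence and $K(u,0)=0$ give

$$\mathbb E_k[P\,K(U,D)]=\sum_\Delta\Delta^\mu\langle\Delta\rangle^p\iint\kappa_\Delta(\xi,\Delta s)\,(1+\partial_\xi)^q(W_ke^{\Psi_k})\,\Delta\,ds\,d\xi.\tag{10}$$

Each integral is holomorphic in the disc. For finite $k$ it is dominated using Lemma A.4(3). For $k=\infty$ it is dominated because $\operatorname{Re}\Psi_\infty$ is negative definite.

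Put $X_k=\mathfrak D^r(1+\partial_\xi)^q(W_ke^{\Psi_k})$. Now fix $t$ and set $\eta=\delta s$ and $M=\Delta/\delta$. We claim that, for both $X=X_\infty$ and $X=k(X_k-X_\infty)$,

$$\Big|\iint\kappa_\Delta(\xi,M\eta)\,X\,M\,d\eta\,d\xi\Big|\le C\min\big(M^{-\mu/2},\,M^{-\mu-p-1}\big).\tag{11}$$

The claim implies part (a). Indeed $\Delta^\mu\langle\Delta\rangle^p\le C\delta^\mu M^\mu\langle M\rangle^p$, so the dyadic sum converges locally uniformly in $t$ and is at most $C\delta^\mu$.

**Step 3: The form of $X$.** Interpolate linearly between $(W_\infty,\Psi_\infty)$ and $(W_k,\Psi_k)$, calling the result $(W^\theta,\Psi^\theta)$. Then $|e^{\Psi^\theta}|\le1$, and

$$k\,(W_ke^{\Psi_k}-W_\infty e^{\Psi_\infty})=\int_0^1\big[k(W_k-W_\infty)+W^\theta\,k(\Psi_k-\Psi_\infty)\big]e^{\Psi^\theta}\,d\theta .$$

By Lemma A.4, the bracket has order $5$. Each $\partial_\xi$ raises the order by at most one, and each $\mathfrak D$ by at most two. Thus:

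- $k(X_k-X_\infty)$ is an average of terms $Ae^{\Psi^\theta}$ with $A$ of order $q+2r+5=j+m_0$;
- $X_\infty=Ae^{\Psi_\infty}$ with $A$ of order $j+m_0-4$.

By (9), any fixed power of $\langle\xi\rangle$ is harmless, and we omit such factors from the bounds on the integrals below. Split the $\eta$-integral smoothly into a piece on $|\eta|\le2$ and pieces on $R/2\le|\eta|\le2R$, for $R=2,4,8,\dots$

**Step 4: The piece $|\eta|\le2$.** For $M\le1$ this piece is bounded by a constant. For $M\ge1$, integrate by parts $j$ times using the antiderivatives of $\kappa_\Delta$. This gives $CM^{1-j}$.

**Step 5: The oscillatory pieces.** Consider $R\le k^{3/10}$, or any $R$ when $X=X_\infty$. In the first case $R^4/k\le R^{2/3}$. In both cases, (4) and Lemma A.4(2) give

$$\partial_\eta\Psi^\theta=-\frac{2\rho}{\delta^2}\,\eta+O\big(\langle\xi\rangle^CR^{2/3}\big).$$

By (6), $|\partial_\eta\Psi^\theta|\ge cR$ unless $R\le C\langle\xi\rangle^{3C}$. By Lemma A.4(1), all $\eta$-derivatives of $\partial_\eta\Psi^\theta$ are $O(\langle\xi\rangle^CR)$. Outside the exceptional case, all $\eta$-derivatives of $1/\partial_\eta\Psi^\theta$ are therefore $O(\langle\xi\rangle^C/R)$.

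Integrate by parts $\ell$ times using $e^{\Psi^\theta}=\partial_\eta e^{\Psi^\theta}/\partial_\eta\Psi^\theta$. This is the method of nonstationary phase (Stein, 1993). It bounds the piece by

$$C\,MR\cdot R^{j+m_0}\langle MR\rangle^{-j}\,\big(\langle M\rangle/R\big)^{\ell}.$$

In the exceptional case the same bound holds without integrating by parts, since $R^\ell$ is at most a constant times a power of $\langle\xi\rangle$.

For $M\le1$, take $\ell=j+m_0+2$. The sum over $R$ is then at most $C$. For $M\ge1$, take $\ell=m_0+2$. The sum is then at most $CM^{m_0+3-j}\le CM^{-\mu-p-1}$.

**Step 6: The pieces $R>k^{3/10}$.** Here we treat $kX_\infty$ and $kX_k$ separately. Since $k\le R^4$, the amplitude of $kX_\infty$ obeys the bounds of order $j+m_0$ on these pieces, and Step 5 applies to it.

For $kX_k$, let $\nu=\min(\mu,1)/4$. Lemma A.4(3), used with exponent $\nu/(q+r+1)$, gives

$$|kX_k|\le C\,k^{q+r+1}\langle\xi\rangle^C\langle\eta\rangle^\nu\,|e^{\Psi_k}| .$$

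Put $B=(q+r+1)/\nu$. The factor $k^{q+r+1}$ is absorbed in one of three ways:

- by $|\eta|^\nu$, if $|\eta|\ge k^B$;
- by $C\langle\xi\rangle^C$, if $|\xi|\ge k^{1/20}$ or $k$ is below the threshold of Lemma A.6;
- by $|e^{\Psi_k}|$ otherwise, using Lemma A.6.

So $|kX_k|\le C\langle\xi\rangle^C|\eta|^{2\nu}$ on all these pieces. Their total is at most

$$C\int_{|\eta|\ge1/2}M\langle M\eta\rangle^{-j}|\eta|^{2\nu}\,d\eta\le C\min(M^{-2\nu},M^{1-j}).$$

This proves (11), and with it part (a).

**Step 7: Part (b).** All derivatives of $K(u)=\mathbb E\,H(u+\beta b)$ are $O(\langle u\rangle^p)$. So $K(u)=(1+iu)^{p+2}\int\kappa(\xi)e^{i\xi u}\,d\xi$ with $\kappa$ rapidly decreasing. Hence

$$\mathbb E_k[P\,K(U)]=\int\kappa(\xi)\,(1+\partial_\xi)^{p+2}(W_ke^{\Psi_k})(\xi,0)\,d\xi .$$

By Lemma A.4(1), (2) and (4), this is $\mathrm{const}+\mathcal O^*(\delta)$. The induction is complete. ∎

### A.5 Proof of Theorem 3.1

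**Upper bound.** Lemma A.3 at layer $L$, with $G=1$ and $u'=0$, gives $\Theta_k=\mathrm{const}+\mathcal O^*(\delta)$. Let $F$ be either $\Theta_\infty$ or $k(\Theta_k-\Theta_\infty)$. Since $(1-t)^2F''=\mathfrak D^2F+\mathfrak DF$, we obtain

$$|F|\le C,\qquad|F''|\le C|1-t|^{-3/2},$$

which proves (2). For $\ell\ge2$, Cauchy's formula on the circle $|t|=1-1/\ell$ gives

$$\ell(\ell-1)\,|[t^\ell]F|\le C\int_{-\pi}^\pi(\ell^{-1}+|\phi|)^{-3/2}\,d\phi\le C\sqrt\ell .$$

Thus, for all $\ell\ge0$,

$$[t^\ell]\Theta_\infty+k\,\big|[t^\ell](\Theta_k-\Theta_\infty)\big|\le C\langle\ell\rangle^{-3/2}.\tag{12}$$

**Lower bound.** Let

$$K_0(t)=2\,\mathbb E\,\dot\sigma(Y_1)\dot\sigma(Y_1')=\tfrac12+\tfrac1\pi\arcsin(\beta^2+\gamma^2t).$$

All its coefficients are positive. Its derivative is $\frac\gamma\pi(1-t)^{-1/2}(1+\beta^2+\gamma^2t)^{-1/2}$, and the last factor is holomorphic in a larger disc. The coefficients of the derivative are therefore asymptotic to a positive multiple of $\ell^{-1/2}$ (Flajolet and Sedgewick, 2009, Corollary VI.1). So $[t^\ell]K_0\ge c\langle\ell\rangle^{-3/2}$.

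In the dense recursion, every series has nonnegative coefficients, and $2\mathbb E_\infty\dot\sigma(Y_h)\dot\sigma(Y_h')$ has constant term at least $1/2$. Since $T_2\ge\beta^2\gamma^2K_0$ coefficientwise, it follows that $\Theta_\infty\ge cK_0$ coefficientwise. With (12), this proves the first inequality of the theorem. It also proves the second for $k\ge2C_*$.

For $1\le k\le2C_*$, consider the event that the tree is a path on which all weights and biases above the first layer are positive. This event has probability at least $c$ and is independent of the leaf's variables. On it all upper gates are open. The derivative with respect to the leaf's bias therefore contributes a multiple of $K_0$ to $\Theta_k$, with a coefficient bounded below. All other contributions have nonnegative coefficients, so (12) gives the second inequality.

Finally, every kernel $(\mathbf x^\top\mathbf x')^\ell$ is positive semidefinite. The coefficient inequalities thus imply the semidefinite ones. ∎

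### A.6 Proof of Proposition 3.2

Write $t=\cos\theta$ and couple the leaves by $z'=z\cos\theta+z^\perp\sin\theta$. Let $(Y,Y',T(t))$ be the second-layer triple, and let $\dot Y=\partial_\theta Y'|_{\theta=0}$. Then

$$\Theta_k(1)-\Theta_k(t)=\mathbb E_k(\sigma(Y)-\sigma(Y'))^2+2\mathbb E_k[\dot\sigma(Y)(T(1)-T(t))]+2\mathbb E_k[\mathbb I(Y>0\ge Y')\,T(t)].$$

The first term is $O(\theta^2)$. Flipping the signs of the neuron's weights and bias shows that the second equals $\mathbb E_k[T(1)-T(t)]$, which does not depend on $k$. Averaging over the bias shows that the third is $\theta c_k+o(\theta)$ as $\theta\downarrow0$, where

$$c_k=\mathbb E_k\big[\varphi_\beta(U)\,|\dot Y|\,T(1)\big].$$

Test the semidefinite inequalities on the vector $(1,-1)$ and let $\theta\to0$. Since $\Theta_\infty(1)-\Theta_\infty(t)\le C\theta$, they force $|c_k-c_\infty|\le C\epsilon$.

It remains to expand $c_k$. Let $\Phi_k(\xi,s)=\mathbb E_k[T(1)e^{i(\xi U+s\dot Y)}]$. Since $|x|=\frac1\pi\int(1-\cos sx)s^{-2}\,ds$,

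$$c_k=\frac1{2\pi^2}\iint e^{-\beta^2\xi^2/2}\,\frac{\Phi_k(\xi,0)-\Phi_k(\xi,s)}{s^2}\,ds\,d\xi .$$

Put $Z=\dot\sigma(Y_1)(\xi Y_1+s\gamma z^\perp)$ and $Q=\xi^2+\gamma^2s^2$. As in (3),

$$\Phi_k=\big(\beta^2+2\gamma^2\,\mathbb E[\sigma(Y_1)^2g(\tau Z)-\dot\sigma(Y_1)g''(\tau Z)]\big)\,e^{k\,\mathbb E[g(\tau Z)-1]} .$$

We have $\mathbb EZ^2=Q/2$, $\mathbb EZ^4=3Q^2/2$ and $\mathbb E\,\sigma(Y_1)^2Z^2=(3\xi^2+\gamma^2s^2)/2$. Hence $\Phi_\infty=(1+\gamma^2)e^{-\gamma^2Q/2}$, and

$$k(\Phi_k-\Phi_\infty)\to\gamma^4e^{-\gamma^2Q/2}\big[\tfrac34(1+\gamma^2)Q^2-6\xi^2-4\gamma^2s^2\big].$$

The exponent in $\Phi_k$ is at most $-c\min(Q,k)$. So the left side and its first two $s$-derivatives are bounded uniformly in $k,\xi,s$. It is also even in $s$, and dominated convergence applies.

Evaluating the Gaussian integrals, with $y=\gamma^2$, gives

$$k\Big(\frac{c_k}{c_\infty}-1\Big)\to\frac{\frac34(1+y)(3y^2-2y-1)-6y^2+4y}{1+y}=\frac{9y^3-21y^2+7y-3}{4(1+y)} .$$

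On $[0,1]$ the last numerator is at most $7y-12y^2-3<0$. Hence $\epsilon\ge c/k$ for all large $k$. ∎

## B NON-ASYMPTOTIC ANALYSIS (Proofs of Corollary 3.3 and Theorems 3.4 and 3.5)

### B.1 From Spectral Approximation to Learning

Corollary 3.3 follows from Theorem 3.1 and the next lemma. The risk bound is a classical fact about projection in a perturbed inner product (Cleveland, 1971). We include its short proof.

**Lemma B.1.** *Suppose $-\epsilon\mathbf M\preceq\mathbf K-\boldsymbol\Theta_\infty\preceq\epsilon\mathbf M$ on the $N+1$ points, with $\epsilon\le1/2$. Then both bounds of Corollary 3.3 hold with $K$ in place of $\Theta_k$.*

*Proof.* Write $K(\mathbf X,\mathbf X)+\lambda\mathbf I=\mathbf B_1$, where $\mathbf B_z=\mathbf A^{1/2}(\mathbf I+z\mathbf E)\mathbf A^{1/2}$ and $\|\mathbf E\|\le\epsilon$. For complex $|z|\le1/(2\epsilon)$,

$$\|(\mathbf I-\eta\mathbf B_z)\mathbf v\|^2\le\|\mathbf v\|^2-\eta\big(1-\tfrac94\eta\|\mathbf A\|\big)\|\mathbf A^{1/2}\mathbf v\|^2\le\|\mathbf v\|^2 .$$

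So $(\mathbf I-\eta\mathbf B_z)^s-(\mathbf I-\eta\mathbf A)^s$ has norm at most $2$ on this disc, and it vanishes at $z=0$. By the Schwarz lemma its norm at $z=1$ is at most $4\epsilon$.

For the risk, the reproducing property gives $\mathcal R(\mathbf u)=\|\mathbf c\|_{\mathbf M}^2$, where $\mathbf c=(\mathbf u,-1)$. Let $\mathbf c_*$ and $\hat{\mathbf c}$ correspond to $\mathbf u_{\Theta_\infty}$ and $\mathbf u_K$. Put $\mathbf e=\hat{\mathbf c}-\mathbf c_*$ and $\mathbf M'=\mathbf M+\mathbf K-\boldsymbol\Theta_\infty$. The last coordinate of $\mathbf e$ is zero, so $\mathbf e^\top\mathbf M\mathbf c_*=\mathbf e^\top\mathbf M'\hat{\mathbf c}=0$. Therefore

$$\|\mathbf e\|_{\mathbf M}^2=\mathbf e^\top(\mathbf M-\mathbf M')\hat{\mathbf c}\le\epsilon\|\mathbf e\|_{\mathbf M}\|\hat{\mathbf c}\|_{\mathbf M}.$$

By Pythagoras, $\|\hat{\mathbf c}\|_{\mathbf M}^2\le\|\mathbf c_*\|_{\mathbf M}^2+\epsilon^2\|\hat{\mathbf c}\|_{\mathbf M}^2$. ∎

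### B.2 Proof of Theorem 3.4

In the rest of the paper, $\Lambda$ denotes a quantity $C\log^Cn$ that may change from line to line. The width condition ensures that $n$ is large and $N\le n$.

**Regularity.** Attach to each hidden neuron its incoming mask, weights and bias. With probability $1-n^{-10}$, the following are all at most $\log^2n$ in absolute value:

- the first-layer pre-activations on the data;
- all biases and all weights above the first layer;
- all in-degrees and out-degrees of the masks.

Condition on all these bounds except the one on out-degrees. The neurons' variables and the output weights $a_i$ remain independent, and the $a_i$ remain centered.

**The mean.** Let $\mathbf G_i$ be the Gram matrix of the gradients of $\sqrt{2/n}\,a_i\sigma(f_i^{(L)})$. Cross terms vanish on averaging over $\mathbf a$, so $\mathbb E_{\mathbf a}\tilde{\boldsymbol\Theta}=\sum_i\mathbb E_{\mathbf a}\mathbf G_i$. Each $\mathbf G_i$ involves at most $\Lambda$ neurons, and its entries are at most $\Lambda/n$.

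Explore these neurons from the top. Binomial$(n,k/n)$ is within $k^2/n$ of Poisson$(k)$ in total variation, and some neuron is reached twice with probability at most $\Lambda/n$. So the exploration can be coupled with the tree (1), with failure probability at most $\Lambda/n$.

The corresponding tree variable has finite second moment and exceeds $\Lambda$ with probability at most $n^{-10}$. It follows that $\mathbb E\tilde{\boldsymbol\Theta}-\boldsymbol\Theta_k$ has entries at most $\Lambda/n$.

From now on, conjugate all matrices by $\mathbf M^{-1/2}$, and put $R=\Lambda N/(n\lambda_0)$. Then $\|\mathbf G_i\|\le R$ and $\|\mathbb E\tilde{\boldsymbol\Theta}-\boldsymbol\Theta_k\|\le R$. By Theorem 3.1, $\|\boldsymbol\Theta_k\|\le1+C_*$.

**A concentration bound.** The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centered symmetric $N\times N$ matrices $\mathbf Z_i$ with $\|\mathbf Z_i\|\le R$ and $\|\sum\mathbb E\mathbf Z_i^2\|\le v$. It states that

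$$\mathbb P\Big(\big\|\textstyle\sum\mathbf Z_i\big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

Now let $0\preceq\mathbf H_i\preceq R\,\mathbf I$ be functions of independent variables, each sharing variables with at most $\Lambda$ others. As in Janson (2004), color them into $\Lambda+1$ classes of independent matrices. Apply Bernstein's inequality to each class, using $\mathbf H_i^2\preceq R\mathbf H_i$. With probability $1-n^{-5}$,

$$\Big\|\sum(\mathbf H_i-\mathbb E\mathbf H_i)\Big\|\le\Lambda\Big(\sqrt{R\,\big\|\textstyle\sum\mathbb E\mathbf H_i\big\|}+R\Big).\tag{13}$$

**Revealing the layers.** Reveal the hidden layers in the order $L,L-1,\dots,1$, and reveal $\mathbf a$ last. Stop if an out-degree bound fails.

When layer $h$ is revealed, take $\mathbf H_i=\mathbb E[\mathbf G_i\mid\text{hidden layers}\ge h]$. The layers above $h$ have already determined which neurons of layer $h$ affect $\mathbf H_i$. By the degree bounds, (13) applies conditionally.

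At the last stage, write $\tilde{\boldsymbol\Theta}=\sum_v\mathbf H_v$. Here $\mathbf H_v$ is the Gram matrix of the gradients with respect to the parameters of neuron $v$, including $a_v$ in the top layer. It has norm at most $R$ and depends only on the output weights of the top neurons that $v$ feeds. So (13) applies again.

The width condition makes $\Lambda\sqrt R\le\zeta$, so the successive conditional means stay bounded. Adding the $L+1$ increments gives $\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta_k\|\le\zeta$ after conjugation. Theorem 3.1 completes the proof. ∎

### B.3 Proof of Theorem 3.5

Work on the regularity event of Section B.2 and on the event of Theorem 3.4 for the $N+1$ points.

**Stability of the kernel.** Suppose each neuron's parameter vector has moved by at most $1$ in Euclidean norm. Then the gradient of $f$ with respect to any one neuron's parameters has norm at most $\Lambda/\sqrt n$. With this $\Lambda$, put $\varrho=4\Lambda N/(\lambda_0\sqrt n)\le1$. Let $\mathcal B$ be the convex set on which each neuron's parameters are within $\varrho$ of their initial values.

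On $\mathcal B$, every pre-activation moves by at most $\Lambda\varrho$. Given the lower layers, the initial pre-activations of a layer are independent, with density at most $1/\beta$. By a Chernoff bound, with probability $1-n^{-5}$ at most $\Lambda n\varrho$ gates can flip at each input.

A flipped gate affects the gradients of at most $\Lambda$ neurons. The gradient of every other neuron changes by at most $\Lambda\varrho/\sqrt n$. Hence, for any $\boldsymbol\theta,\boldsymbol\theta'\in\mathcal B$ and any two of the inputs,

$$\big|\nabla f_{\boldsymbol\theta}(\mathbf x_a)^\top\nabla f_{\boldsymbol\theta'}(\mathbf x_b)-\tilde\Theta(\mathbf x_a,\mathbf x_b)\big|\le\omega:=\frac{\Lambda N}{\lambda_0\sqrt n}.\tag{14}$$

**Convergence.** Assume that the iterates lie in $\mathcal B$ and that the claimed decay holds through step $s$. Then $\eta\sum_{j\le s}\|\mathbf r_j\|_1\le4N/\lambda_0$, so $\boldsymbol\theta_{s+1}\in\mathcal B$.

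Integrate the gradient along the step; the chain rule with $\dot\sigma$ holds almost everywhere on a segment. This gives

$$\mathbf r_{s+1}=\big(\mathbf I-\eta(K_s(\mathbf X,\mathbf X)+\lambda\mathbf I)\big)\mathbf r_s,\qquad F_{s+1}(\mathbf x)=F_s(\mathbf x)+\eta K_s(\mathbf x,\mathbf X)\,\mathbf r_s,$$

where $K_s$ is entrywise within $\omega$ of $\tilde\Theta$, by (14). By Theorem 3.4, the spectrum of $\tilde\Theta(\mathbf X,\mathbf X)+\lambda\mathbf I$ lies in $[\lambda_0/2,\,1/(2\eta)]$. The width condition gives $N\omega\le\lambda_0/4$. So the step contracts the residual by a factor $1-\eta\lambda_0/4$, which closes the induction.

**Comparison.** Telescoping the products gives

$$\|\mathbf r_s-\mathbf r_s^{\tilde\Theta}\|\le\eta N^{3/2}\omega\,s\,(1-\eta\lambda_0/4)^{s-1}.$$

This is at most $4N^{3/2}\omega/\lambda_0$. Its sum over $s$, multiplied by $\eta$, is at most $16N^{3/2}\omega/\lambda_0^2$.

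We have $\mathbf u_{\tilde\Theta}^\top\mathbf y=\eta\sum_s\tilde\Theta(\mathbf x,\mathbf X)\,\mathbf r_s^{\tilde\Theta}$ and $\|\tilde\Theta(\mathbf x,\mathbf X)\|\le\Lambda\sqrt N$. Hence $F_s(\mathbf x)$ converges, and its limit is within $\Lambda N^2\omega/\lambda_0^2$ of $\mathbf u_{\tilde\Theta}^\top\mathbf y$.

Under the width condition, both errors are at most $\zeta$. Applying Lemma B.1 with $K=\tilde\Theta$ finishes the proof. ∎
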